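# Backward smoothing against the genealogical tree in Metropolised particle smoothers: a sharp factor of four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter provides two estimates of a smoothed expectation. One averages over the genealogical tree, and the other, backward smoothing, averages over all paths through the trellis of particles. A Metropolis-Hastings step removes the bias of either. For the bootstrap filter with multinomial resampling the second estimate is a Rao-Blackwellisation of the first. For other filters it is not, and we ask how much worse it can be. We show that for branching filters with at most Poisson offspring variance, backward smoothing multiplies the variance of the likelihood-weighted estimate by at most four. This holds for every number of particles, time horizon and bounded path functional, without any mixing condition. The same constant governs the Metropolised smoothers as the number of particles grows, also under fixed-size killing resampling, and it cannot be improved. Two examples show that no finite constant exists for general auxiliary particle filters, or for sorted stratified or systematic resampling.

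## 1 Introduction

This paper is about what can be lost by backward smoothing. Consider a state-space model with latent chain $X_{0:n}$ and data $y_{0:n}$, and suppose that we want $\mathbb E[h(X_{0:n})\mid y_{0:n}]$. After running a particle filter we may average $h$ over the ancestral lines of the final particles. We may also disregard the recorded ancestors and average over all paths through the particles, weighted by backward kernels. Following Olsson and Rydén [15], we call these estimates GTRB (genealogical tree, Rao-Blackwellised) and BSM (backward smoothing). Andrieu, Doucet and Holenstein [1] showed that the first becomes exact when whole runs of the filter are accepted or rejected according to their likelihood estimates. It is shown in [15] that the same rule works for the second.

Since the tree degenerates, the authors of [15] expected BSM to be the more precise estimate, and their simulations bear this out. For the filter they simulated, the bootstrap filter with multinomial resampling, there is a short proof. Given all particle positions, the ancestor indices are independent draws from the backward kernels [5, Section 2.4], so BSM is a conditional expectation of GTRB.

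This argument fails when the importance weights depend on the ancestors, which [15] allows. It also fails for the low-variance selection schemes that are preferred in practice, and that are needed when the observations are weakly informative [3]. The recorded ancestors then carry information which the backward kernels ignore, and each backward step passes some mutation noise on to earlier times. As there are $n$ such steps, one might expect the loss to grow with the horizon, or as the chain mixes more slowly.

We show that for a large class of schemes it does neither. If particles branch independently, with offspring variance no larger than the mean, the ratio of variances is at most four (Theorem 2). The bound carries over to the Metropolised smoothers and to killing resampling as the number of particles grows (Theorem 3). A two-state chain shows that four is optimal. Two further examples, each with a single transition, show that the ratio is unbounded for auxiliary filters and for sorted resampling.

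We close by relating these results to earlier work. The unbiasedness and the martingale decomposition of the backward estimate are due to Del Moral, Doucet and Singh [7]. Error bounds for it are given in [7, 9, 10, 11]. Their constants involve bounds on the transition density or other stability conditions, and they bound the error of BSM itself rather than its ratio to that of the tree. Chopin and Singh [2] compare the two approaches for the particle Gibbs sampler, again with multinomial resampling. To our knowledge, no comparison was available once the conditional expectation argument fails. Our proof is an energy estimate in the spirit of the forward-backward martingale decomposition of Lyons and Zheng [14]. The new points are that this estimate holds exactly on the random trellis, and that the terms caused by selection are paid for by the variance of the tree.

## 2 Preliminaries

The latent chain lives on a Polish space $\mathsf X$. It has initial law $\rho$ and transition kernels $Q_k$, with densities $q_k$ with respect to a $\sigma$-finite measure. The data are fixed, and $g_k(x)$ is the likelihood of $y_k$ given $X_k=x$. We assume throughout that the $g_k$ are positive and bounded, and that $h$ is bounded and measurable. Nothing further is assumed about the $q_k$.

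For a measure $M$ on paths $x_{0:k-1}$ and a function $F$ of $x_{0:k}$, put
$$
M^+(dx_{0:k})=M(dx_{0:k-1})\,g_{k-1}(x_{k-1})\,Q_k(x_{k-1},dx_k),\qquad
Q_kF(x_{0:k-1})=\int Q_k(x_{k-1},dx_k)F(x_{0:k}).
$$
Let $\Gamma_0=\rho$ and $\Gamma_k=\Gamma_{k-1}^+$. The likelihood is $Z=\Gamma_n(g_n)$, and the joint smoothing distribution is $\phi(h)=\Gamma_n(g_nh)/Z$. We write $\bar h=h-\phi(h)$.

We work with bootstrap filters for this model. This covers every auxiliary filter whose weight $\omega_k$ depends on the new position only, such as the fully adapted one. Indeed, take $Q_k$ to be the proposal kernel and $g_k$ to be $\omega_k$ times the adjustment multiplier (with multiplier one at time $n$).

## 3 Algorithms

### 3.1 Particle smoothing

At time $k$ there are particles $\xi_k^1,\dots,\xi_k^{N_k}$, each of mass $m_k$. Initially $N_0=N$ and $m_0=1/N$, and the particles are independent draws from $\rho$. Let $\mathcal F_k$ be generated by the run up to and including the particles at time $k$.

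In the selection step we choose an $\mathcal F_k$-measurable mass $m_{k+1}>0$ and give particle $i$ a number $O_k^i$ of offspring, where
$$
\mathbb E[O_k^i\mid\mathcal F_k]=m_k\,g_k(\xi_k^i)/m_{k+1}. \tag{3.1}
$$
Each offspring then moves independently according to $Q_{k+1}(\xi_k^i,\cdot)$. The likelihood estimate is $Z^N=m_n\sum_i g_n(\xi_n^i)$. Our upper bounds concern two families of schemes.

**Branching** (cf. [4]). Fix $c_0=1$ and any $c_1,\dots,c_n>0$, and let $m_k=c_k/N$. Given $\mathcal F_k$, the offspring numbers are independent. A particle at $x$ has an offspring law depending only on $k$ and $x$, with
$$
\text{mean }\ \mu_k(x)=c_kg_k(x)/c_{k+1},\qquad \text{variance }\ \kappa_k(x)\mu_k(x),\qquad \kappa_k\le 1 .
$$
Poisson offspring have $\kappa_k=1$. The smallest variance is obtained by *rounding* $\mu_k(x)$ at random to a neighbouring integer. The expected population is $N\Gamma_k(1)/c_k$, so it is natural to take the $c_k$ from a pilot run.

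An integer-valued $O\geq 0$ has $\mathbb EO^2\ge\mathbb EO$, whence $\kappa_k\ge1-\mu_k$. Thus
$$
0\le 1-\kappa_k\le\tau\,(1\wedge\mu_k)\qquad\text{for all }k<n \tag{3.2}
$$
always holds with $\tau=1$. For Poisson offspring it holds with $\tau=0$.

**Killing** [3, 6, 7]. Here $N_k=N$ and $m_{k+1}=m_kN^{-1}\sum_ig_k(\xi_k^i)$. Fix $0\le\zeta_k\le1/\sup g_k$. Independently for each $j$, the new particle $j$ has parent $j$ with probability $\zeta_kg_k(\xi_k^j)$. Otherwise its parent is drawn with probabilities proportional to $(g_k(\xi_k^i))_i$. Taking $\zeta_k=0$ gives multinomial resampling. For this scheme we put $\tau=\max_k\zeta_k\Gamma_{k+1}(1)/\Gamma_k(1)\le1$.

The *tree measure* $\mathbb T_k$ gives mass $m_k$ to the ancestral line of each particle at time $k$. The *backward measure* is
$$
\mathbb B_k(dx_{0:k})=m_k\sum_j\delta_{\xi_k^j}(dx_k)\,\Lambda_k(x_k,dx_{0:k-1}).
$$
Here $\Lambda_k(x_k,\cdot)$ is the law of the backward chain which, from $x_\ell$, moves to $\xi_{\ell-1}^i$ with probability proportional to $g_{\ell-1}(\xi_{\ell-1}^i)\,q_\ell(\xi_{\ell-1}^i,x_\ell)$. It may be defined arbitrarily on the null set where all these numbers vanish. If the population dies out, both measures are zero. The two estimates are
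$$
S_{\rm GTRB}=\mathbb T_n(g_nh)/Z^N,\qquad S_{\rm BSM}=\mathbb B_n(g_nh)/Z^N .
$$

The following is proved in [7] for mean-field schemes, and we need it in general. All proofs are in the appendix.

**Theorem 1.** *For any selection scheme satisfying (3.1), $\mathbb E\,\mathbb B_k=\mathbb E\,\mathbb T_k=\Gamma_k$ for all $k$.*

### 3.2 Independent Metropolis-Hastings samplers

The sampler of [1, 15] proposes a fresh run of the filter and accepts it with probability $1\wedge Z^{N,*}/Z^N$. Its stationary law has density $W=Z^N/Z$ with respect to the law of one run. For either estimate $S$, put
$$
A=W\,(S-\phi(h)),\qquad v=\mathbb E[A^2],
$$
with $A=0$ when $W=0$. Theorem 1 gives $\mathbb EA=0$. Hence $S$ has stationary mean $\phi(h)$, whichever selection scheme is used.

We consider two measures of precision. The first is the time-average variance constant $\sigma^2$ of $S$ along the chain, which is the criterion of [15]. The second is $v$, the asymptotic variance obtained when independent runs are averaged with weights $Z^N$ instead of being accepted or rejected. One always has $v\le\sigma^2$ [8], with equality if $W\equiv1$.

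### 3.3 The cost of backward smoothing

Our main result is the following.

**Theorem 2.** *Consider a branching filter, and let $\tau\in[0,1]$ satisfy (3.2). For all $N\ge1$, $n\ge0$ and $h$,*
$$
v_{\rm BSM}\le(1+3\tau)\,v_{\rm GTRB}\le4\,v_{\rm GTRB}.
$$

For the Metropolised smoothers we obtain the next result.

**Theorem 3.** *For branching or killing, $N\sigma^2_{\rm GTRB}$ has a finite limit as $N\to\infty$, and*
$$
\limsup_{N\to\infty}N\sigma^2_{\rm BSM}\le(1+3\tau)\lim_{N\to\infty}N\sigma^2_{\rm GTRB}.
$$
*For branching and every $N$, with $\alpha$ the stationary acceptance rate,*
$$
\sigma^2_{\rm BSM}\le\alpha^{-2}\left\{16\,\sigma^2_{\rm GTRB}+\|\bar h\|_\infty^2\,\mathbb P(W<1/2)\right\}. \tag{3.3}
$$

Under branching, $W$ is an average of $N$ i.i.d. nonnegative variables with mean one, so the last probability is exponentially small in $N$. We do not know whether that term can be removed, nor whether $1+3\tau$ is optimal for $0<\tau<1$.

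If $J$ backward trajectories are sampled from each run, the variance constant is $\sigma^2_{\rm BSM}$ plus a term of order $1/J$ [15, Section 3.3]. Theorem 3 thus controls the part that no choice of $J$ can reduce.

Theorem 2 also turns any variance bound for the tree into one for backward smoothing. Put $\beta_k(x)=\mathbb E[\prod_{\ell=k}^ng_\ell(X_\ell)\mid X_k=x]$, and
$$
B=\max_{k\le n}c_k\|\beta_k\|_\infty/Z,\qquad L=\sum_{k<n}\|(\mu_k-1)_+\|_\infty .
$$

**Corollary 4.** *For branching by rounding, $v_{\rm BSM}\le4B(1+2L)\operatorname{Var}_\phi(h)/N$.*

For instance, discretise a Markov process with step $\Delta=T/(n+1)$, and let $g_k=e^{-\Delta U_k}$ with $0\le U_k\le\bar U$. Taking $c_k\equiv1$ gives $L=0$ and $B\le e^{T\bar U}$, so that
$$
v_{\rm BSM}\le4e^{T\bar U}\operatorname{Var}_\phi(h)/N .
$$
This bound does not involve the step size, the dynamics or the dimension. Bounds based on strong mixing degenerate for diffusions as $\Delta\to0$.

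## 4 Examples

### 4.1 The constant four is optimal

Let $X$ be the stationary symmetric chain on $\{-1,1\}$ with $\mathbb E[X_k\mid X_{k-1}]=\theta X_{k-1}$, where $0<\theta<1$, and let $g_k\equiv1$. Rounding with $c_k\equiv1$ and killing with $\zeta_k\equiv1$ both give every particle exactly one offspring. Then $W\equiv1$, so $\sigma^2=v$ and $Nv_{\rm GTRB}=\operatorname{Var}h(X_{0:n})$.

As $N\to\infty$, the empirical backward kernels converge to the true ones by the law of large numbers. With $u_k(x)=\mathbb E[h(X_{0:n})\mid X_k=x]$, formula (A.7) below and bounded convergence give
$$
Nv_{\rm BSM}\to\operatorname{Var}u_0(X_0)+\sum_{k=1}^n\mathbb E\operatorname{Var}(u_k(X_k)\mid X_{k-1}).
$$
For $h=\sum_kx_k$ we have $u_k(x)=b_kx$, where $b_k=\sum_{\ell=0}^n\theta^{|\ell-k|}$. Hence
$$
\lim_{N\to\infty}\frac{\sigma^2_{\rm BSM}}{\sigma^2_{\rm GTRB}}
=\frac{b_0^2+(1-\theta^2)\sum_{k=1}^nb_k^2}{\sum_{k=0}^nb_k}
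\ \longrightarrow\ (1+\theta)^2\qquad(n\to\infty),
$$
because the Cesàro means of $b_k$ and $b_k^2$ tend to $(1+\theta)/(1-\theta)$ and its square. Letting $\theta\to1$ shows that four cannot be lowered in Theorem 2 or in the limit statement of Theorem 3.

For fixed $n$ and $N$, both values of $v$ under rounding are continuous in the $g_k$. Ratios close to four therefore also occur with weakly informative data.

For $h=x_\ell$, the same formula gives the limiting ratio $1+\theta^2(1-\theta^{2(n-\ell)})$. Backward smoothing is then strictly worse than the tree at every time point except the last.

### 4.2 Weights depending on the ancestor

Consider the auxiliary filter of [15], with multinomial resampling. Let $n=1$, $g_0=g_1\equiv1$ and $h=x_0$. Let $X_0$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $X_1=X_0$ if $X_0\ne0$, and let $X_1$ be uniform on $\{-1,1\}$ otherwise. We propose from the dynamics and use adjustment multipliers $\vartheta(0)=\varepsilon$ and $\vartheta(\pm1)=1$.

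The parent $I_j$ of particle $j$ is drawn with probabilities proportional to $\vartheta(\xi_0^i)$, and the particle receives weight $1/\vartheta(\xi_0^{I_j})$. With $\bar\vartheta=N^{-1}\sum_i\vartheta(\xi_0^i)$,
$$
A=\frac{\bar\vartheta}{N}\sum_{j=1}^N\frac{H_j}{\vartheta(\xi_0^{I_j})}.
$$
For GTRB, $H_j=\xi_0^{I_j}$. For BSM, $H_j$ is the backward mean of $x_0$ given $\xi_1^j$, which approaches $\xi_1^j/2$ as $N\to\infty$. In both cases $\mathbb E[A\mid\mathcal F_0]=N^{-1}\sum_i\xi_0^i$, and so
$$
Nv=\frac12+\mathbb E\left[\frac{\bar\vartheta}{N}\sum_i\frac{\mathbb E[H_1^2\mid\mathcal F_0,I_1=i]}{\vartheta(\xi_0^i)}\right]-\frac1{2N}.
$$
It follows that
$$
Nv_{\rm GTRB}\to\frac12+\frac{1+\varepsilon}{4},\qquad Nv_{\rm BSM}\to\frac12+\frac{(1+\varepsilon)^2}{16\varepsilon}.
$$
Given $\mathcal F_0$, $W$ is an average of bounded independent terms with mean one. Lemma 6 below therefore gives the same limits for $N\sigma^2$. Their ratio tends to infinity as $\varepsilon\to0$.

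### 4.3 Sorted stratified or systematic resampling

Now take a bootstrap filter of fixed size, with $n=1$, $X_0$ uniform on $\{0,1\}$ and $h=x_0$. Let $g_0(0)=1$, $g_0(1)=\varepsilon$ and $g_1\equiv1$. State $0$ is absorbing, and from state $1$ the chain moves to either state with probability $\frac12$. Then $Z=(1+\varepsilon)/2$ and $p=\phi(h)=\varepsilon/(1+\varepsilon)$.

Let $p_N$ be the total normalised weight of the initial particles in state $1$. Sort the particles by state and apply stratified or systematic resampling [12, 13]. The number $K$ of offspring of those particles then has conditional mean $Np_N$, and $|K-Np_N|<1$.

The variable $Z^N(p_N-p)$ is an average of $N$ independent symmetric variables with values $\pm p$. Since $ZA_{\rm GTRB}=Z^N(K/N-p)$, we get $Nv_{\rm GTRB}\to p^2/Z^2$.

For BSM, the backward means of $x_0$ given $x_1=1$ and given $x_1=0$ differ by $D_N=(1-p_N)/(1-p_N/2)$. The number of particles in state $1$ at time $1$ is binomial with parameters $K$ and $\frac12$, so its variance given $\mathcal F_0$ is $Np_N/4+O(1)$. As $\mathbb E[ZA_{\rm BSM}\mid\mathcal F_0]=Z^N(p_N-p)$,
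$$
Nv_{\rm BSM}\to\frac{p^2}{Z^2}+\frac p4\left(\frac{1-p}{1-p/2}\right)^2 .
$$
Here $W$ is an average of bounded i.i.d. terms, so Lemma 6 applies again. The limiting ratio $\sigma^2_{\rm BSM}/\sigma^2_{\rm GTRB}$ behaves like $1/(16\varepsilon)$ as $\varepsilon\to0$. Thus some condition on the joint law of the offspring numbers is necessary for a universal bound.

## A Proofs

### A.1 Proof of Theorem 1

Put $\nu_k=m_{k-1}\sum_ig_{k-1}(\xi_{k-1}^i)Q_k(\xi_{k-1}^i,\cdot)$. By the definition of the backward chain,
$$
\mathbb B_{k-1}^+(dx_{0:k})=\nu_k(dx_k)\,\Lambda_k(x_k,dx_{0:k-1}). \tag{A.1}
$$
For bounded $F$, the function $f(x)=\int\Lambda_k(x,dx_{0:k-1})F(x_{0:k-1},x)$ is determined by $\mathcal F_{k-1}$, and $\mathbb B_k(F)=m_k\sum_jf(\xi_k^j)$. By (3.1) and (A.1),
$$
\mathbb E[\mathbb B_k(F)\mid\mathcal F_{k-1}]=\nu_k(f)=\mathbb B_{k-1}^+(F). \tag{A.2}
$$
This remains true if $F$ is itself determined by $\mathcal F_{k-1}$. The identity $\mathbb E[\mathbb T_k(F)\mid\mathcal F_{k-1}]=\mathbb T_{k-1}^+(F)$ follows directly from (3.1). Since $\mathbb E\,\mathbb B_0=\mathbb E\,\mathbb T_0=\rho$, induction completes the proof. ∎

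### A.2 An energy inequality

Define bounded functions of $x_{0:k}$ by $F_n=g_n\bar h$ and $F_{k-1}=g_{k-1}Q_kF_k$. By Section A.1, $\mathbb B_k(F_k)$ and $\mathbb T_k(F_k)$ are martingales. Their mean is $\rho(F_0)=0$, and their terminal values are $ZA_{\rm BSM}$ and $ZA_{\rm GTRB}$. Put $f_0=F_0$ and
$$
f_k(x)=\int\Lambda_k(x,dx_{0:k-1})F_k(x_{0:k-1},x).
$$

Let $c_0=1$ and $c_1,\dots,c_n>0$ be constants, and put $\mu_k=c_kg_k/c_{k+1}$. For a bounded function $G$ of $x_{0:k}$ determined by $\mathcal F_{k-1}$, write
$$
\langle G\rangle_k=c_k\,\mathbb E[\mathbb B_{k-1}^+(G)].
$$
If $G$ is deterministic, this equals $c_k\Gamma_k(G)$. Inside $\langle\cdot\rangle_k$ we abbreviate $F_k$, $f_k(x_k)$, $Q_k$, $\mu_{k-1}(x_{k-1})$ and $\kappa_{k-1}(x_{k-1})$ to $F$, $f$, $Q$, $\mu$ and $\kappa$. With $e_0=\rho(F_0^2)$, define
$$
V_B[\kappa]=e_0+\sum_{k=1}^n\langle(f-Qf)^2+\kappa(Qf)^2\rangle_k,\qquad
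V_T[\kappa]=e_0+\sum_{k=1}^n\langle(F-QF)^2+\kappa(QF)^2\rangle_k .
$$
Note that $V_T[\kappa]$ depends neither on $N$ nor on the selection scheme.

**Lemma 5.** *Let the selection scheme satisfy (3.1). Let $\kappa_0,\dots,\kappa_{n-1}$ be any deterministic functions satisfying (3.2) with $\tau\in[0,1]$. Then $V_B[\kappa]\le(1+3\tau)V_T[\kappa]$.*

*Proof.* Suppose first that $\tau=1$, so that $(1-\mu)_+\le\kappa\le1$. Fix $k\ge1$ and put $a=f_{k-1}(x_{k-1})/g_{k-1}(x_{k-1})$. For each realisation of the finite measure $\mathbb B_{k-1}^+$, the following hold.

1. $f$ is the conditional mean of $F$ given $x_k$, by (A.1).
2. $Qf$ and $QF$ are the conditional means of $f$ and $F$ given $x_{0:k-1}$, and $Qf$ depends on $x_{k-1}$ only.
3. $a$ is the conditional mean of $QF$ given $x_{k-1}$, because $F_{k-1}=g_{k-1}QF$.

Introduce
$$
e_k=\langle f^2\rangle_k,\quad d_k=\langle(f-Qf)^2\rangle_k,\quad r_k=\langle(Qf-a)^2\rangle_k,\quad
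t_k=\langle(F-QF)^2\rangle_k,\quad s_k=\langle\kappa(QF)^2\rangle_k .
$$
Using 1, 2 and 3 in turn,
$$
e_k=\langle fF\rangle_k=\langle Qf\,QF\rangle_k+\langle(f-Qf)(F-QF)\rangle_k
=\langle a\,Qf\rangle_k+\langle(f-Qf)(F-QF)\rangle_k .
$$
Now $2a\,Qf=a^2+(Qf)^2-(Qf-a)^2$ and $\langle(Qf)^2\rangle_k=e_k-d_k$. Therefore
$$
e_k+d_k+r_k=\langle a^2\rangle_k+2\langle(f-Qf)(F-QF)\rangle_k\le\langle a^2\rangle_k+\tfrac12d_k+2t_k . \tag{A.3}
$$

Next we relate $\langle a^2\rangle_k$ to the previous time step. Since $c_k\mu_{k-1}=c_{k-1}g_{k-1}$,
$$
\langle\mu a^2\rangle_k=c_{k-1}\mathbb E[\mathbb B_{k-1}(f_{k-1}^2)]=e_{k-1},
$$
by (A.2) if $k\ge2$ and directly if $k=1$. By 3 and Jensen's inequality,
$$
\langle\kappa a^2\rangle_k\le s_k. \tag{A.4}
$$
As $1-\mu\le\kappa$, these two facts give $\langle a^2\rangle_k\le e_{k-1}+s_k$. Insert this in (A.3), sum over $k$, and discard $e_n\ge0$:
$$
\sum_{k=1}^n(d_k+2r_k)\le2e_0+\sum_{k=1}^n(4t_k+2s_k). \tag{A.5}
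$$
Finally, $\kappa\le1$ and (A.4) yield
$$
\langle\kappa(Qf)^2\rangle_k\le2\langle\kappa a^2\rangle_k+2\langle\kappa(Qf-a)^2\rangle_k\le2s_k+2r_k . \tag{A.6}
$$
Combining (A.5) and (A.6),
$$
V_B[\kappa]\le3e_0+4\sum_{k=1}^n(t_k+s_k)\le4V_T[\kappa].
$$

For $\kappa\equiv1$, fact 1 gives $\langle f^2\rangle_k\le\langle F^2\rangle_k$, so $V_B[1]\le V_T[1]$. This settles $\tau=0$.

If $0<\tau<1$, write $\kappa=(1-\tau)+\tau\kappa'$. By (3.2), $(1-\mu)_+\le\kappa'\le\kappa\le 1$. Both functionals are affine and nondecreasing in $\kappa$, so
$$
V_B[\kappa]\le(1-\tau)V_T[1]+4\tau V_T[\kappa']=V_T[\kappa]+3\tau V_T[\kappa']\le(1+3\tau)V_T[\kappa].\qquad∎
$$

### A.3 Proof of Theorem 2

Given $\mathcal F_{k-1}$, different parents contribute independently to $\mathbb B_k(F_k)=m_k\sum_jf_k(\xi_k^j)$. By the variance formula for a random sum, a parent at $x$ contributes
$$
m_k^2\,\mu_{k-1}(x)\left\{\operatorname{Var}_{Q_k(x,\cdot)}(f_k)+\kappa_{k-1}(x)\,(Q_kf_k(x))^2\right\}
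$$
to the conditional variance. As $m_k\mu_{k-1}=m_{k-1}g_{k-1}$ and $m_k=c_k/N$, the sum over parents is
$$
\frac{c_k}{N}\,\mathbb B_{k-1}^+\big((f-Qf)^2+\kappa(Qf)^2\big).
$$
The same calculation applies to the tree, with $\mathbb T_{k-1}^+$ and $F$ in place of $\mathbb B_{k-1}^+$ and $f$. Moreover $\mathbb E\,\mathbb T_{k-1}^+=\Gamma_k$, and both martingales have variance $e_0/N$ at time zero. Summing the variances of the increments, we obtain
$$
NZ^2v_{\rm BSM}=V_B[\kappa],\qquad NZ^2v_{\rm GTRB}=V_T[\kappa]. \tag{A.7}
$$
Lemma 5 now gives the theorem. ∎

### A.4 Proof of Theorem 3

We use the following result of Deligiannidis and Lee [8, Proposition 2]. Consider an independence sampler with target $\pi$ and importance weight $w$, and let $\varrho$ be its acceptance probability as a function of the current state. If $\pi(\psi)=0$, and $\pi(\psi^2)$ and $\pi(w\psi^2)$ are finite, then the variance constant of $\psi$ satisfies
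$$
\pi(w\psi^2)\le\sigma^2\le2\pi(\psi^2/\varrho)/\pi(\varrho)-\pi(\psi^2).
$$

In our case $\psi=A/W$ and $\varrho=\ell(W)/W$, where $\ell(u)=\mathbb E[W\wedge u]$. The acceptance rate is $\alpha=\mathbb E\,\ell(W)$. The function $\ell$ is concave and nondecreasing, with $\ell(0)=0$. Together with Jensen's inequality this gives $\ell(u)\ge(u\wedge1)\ell(1)\ge(u\wedge1)\alpha$. Hence
$$
v\le\sigma^2\le\mathbb E\left[A^2\left\{\frac{2}{\alpha^2(W\wedge1)}-\frac1W\right\};\,W>0\right]. \tag{A.8}
$$

We have $|A|\le\|\bar h\|_\infty W$. Splitting the expectation at $W=1/2$ gives
$$
\sigma^2_{\rm BSM}\le\alpha^{-2}\left\{4v_{\rm BSM}+\|\bar h\|_\infty^2\,\mathbb P(W<1/2)\right\}.
$$
For branching, $v_{\rm BSM}\le4v_{\rm GTRB}\le4\sigma^2_{\rm GTRB}$, and (3.3) follows.

**Lemma 6.** *If $Nv$ is bounded and the variables $N(W-1)^2$, $N\ge1$, are uniformly integrable, then $N(\sigma^2-v)\to0$.*

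*Proof.* With $W'$ an independent copy of $W$, we have $\alpha=1-\mathbb E|W-W'|/2\to1$. Fix $\varepsilon\in(0,1)$. On $\{|W-1|\le\varepsilon\}$, the braces in (A.8) are at most
$$
2\alpha^{-2}(1-\varepsilon)^{-1}-(1+\varepsilon)^{-1}.
$$
On the complement, the integrand is at most $2\alpha^{-2}\|\bar h\|_\infty^2(W\vee W^2)$, and there $W\vee W^2\le C_\varepsilon(W-1)^2$. The probability of the complement tends to zero, so by uniform integrability it contributes $o(1/N)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

*Branching.* Here $W$ is an average of $N$ i.i.d. variables with finite variance, so $N(W-1)^2$ is uniformly integrable. The claim follows from (A.7) and Lemmas 5 and 6.

*Killing.* Put $C_k=Nm_k=\mathbb B_k(1)$, which is bounded uniformly in $N$, and take $c_k=\Gamma_k(1)$. For any horizon and any bounded terminal function, each increment of the martingales above is a sum of $N$ conditionally independent centred terms bounded by a constant times $1/N$. Consequently:

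- $C_k\to c_k$ in $L^2$;
- $\mathbb B_k(F_k)\to0$ and $\mathbb T_k(F_k)\to0$ in $L^2$;
- $\mathbb E(W-1)^4=O(N^{-2})$, so $N(W-1)^2$ is uniformly integrable.

Write $p_j=\zeta_{k-1}g_{k-1}(\xi_{k-1}^j)$. The conditional mean of $C_kf_k(\xi_k^j)$ given $\mathcal F_{k-1}$ is $p_jC_kQ_kf_k(\xi_{k-1}^j)+(1-p_j)\mathbb B_{k-1}(F_{k-1})$. By conditional independence,
$$
N\operatorname{Var}(\mathbb B_k(F_k)\mid\mathcal F_{k-1})
=C_k\mathbb B_{k-1}^+(f^2)-\frac1N\sum_j\left\{p_jC_kQ_kf_k(\xi_{k-1}^j)+(1-p_j)\mathbb B_{k-1}(F_{k-1})\right\}^2 .
$$
All factors are bounded uniformly in $N$. Up to an error tending to zero in $L^1$, the last average therefore equals
$$
\zeta_{k-1}^2\,\frac{C_k^2}{C_{k-1}}\,\mathbb B_{k-1}^+\big(g_{k-1}(Qf)^2\big).
$$
Since $C_k/C_{k-1}\le\sup g_{k-1}$, we may also replace $C_k$ and $C_{k-1}$ by $c_k$ and $c_{k-1}$. The calculation for the tree is the same. We conclude that
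$$
NZ^2v_{\rm BSM}=V_B[\kappa]+o(1),\qquad NZ^2v_{\rm GTRB}=V_T[\kappa]+o(1),\qquad
\kappa_k=1-\zeta_k^2g_k\frac{c_{k+1}}{c_k}.
$$

Put $\bar p_k=\zeta_kc_{k+1}/c_k\le\tau$. Then $1-\kappa_k=\bar p_k\zeta_kg_k=\bar p_k^2\mu_k$. As $\zeta_kg_k\le1$ and $\bar p_k\le1$, condition (3.2) holds. Lemmas 5 and 6 finish the proof. ∎

### A.5 Proof of Corollary 4

Let $E_k=c_k\Gamma_k(F_k^2)$. Then $E_0=e_0$ and $E_{k-1}=\langle\mu(QF)^2\rangle_k$, so
$$
V_T[\kappa]=E_n+\sum_{k=1}^n\langle(\mu+\kappa-1)(QF)^2\rangle_k .
$$
Under rounding, $\kappa=1-\mu$ where $\mu\le1$, and $\kappa\le\mu-1$ where $\mu\ge1$. Hence $\mu+\kappa-1\le2(\mu-1)_+$.

By the Cauchy-Schwarz inequality,
$$
\langle(QF)^2\rangle_k\le E_k\le c_k\|\beta_k\|_\infty\Gamma_n(g_n\bar h^2)\le BZ^2\operatorname{Var}_\phi(h).
$$
Thus $V_T[\kappa]\le B(1+2L)Z^2\operatorname{Var}_\phi(h)$, and the claim follows from (A.7) and Theorem 2. ∎
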